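# Primal Fixable Effects Beyond the Nested Markov Model: An Effective Dimension for Binary Districts

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficiency theory for causal effects in directed acyclic graphs (DAGs) with hidden variables is usually developed in the nested Markov model, which keeps the equality constraints of the DAG and discards its inequality constraints. We quantify what this costs for a primal fixable treatment. We assume positivity, overlap, a binary outcome, and a treatment district of binary variables whose kernel is $\beta$-Hölder in its $d$ continuous parents. No other mechanism need be smooth. For every such graph, the kernels that the DAG can produce have metric entropy of order $\epsilon^{-d^*/\beta}$, up to logarithms. The effective dimension $d^*\le d$ is an explicit function of $\beta$ and of distances along bidirected edges. We construct an estimator with error $n^{-1/2}+n^{-\beta/d^*}$, up to logarithms, which is asymptotically linear when $d^*<2\beta$. Under additional graphical conditions, we prove a lower bound that matches up to logarithms. In one family of graphs with no equality constraints, root-$n$ estimation requires $\beta\ge d/2$ in the nested Markov model, whereas $\beta>2$ suffices in the DAG model for every $d$. The constant 2 cannot be lowered when $d\ge4$. The estimator uses the known smoothness and positivity constants, and we make no claim of computational efficiency.

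## 1 Introduction

Unmeasured confounding does not always prevent identification. If no child of the treatment is joined to it by a path of bidirected edges, the treatment is *primal fixable* and its effect is identified (Tian and Pearl, 2002). Bhattacharya et al. (2022) derived the influence function of this effect. Guo and Nabi (2024) constructed one-step and targeted estimators, which are root-$n$ consistent when specified products of nuisance errors are $o_P(n^{-1/2})$.

These analyses replace the hidden-variable DAG by its latent projection and use at most the equality constraints that the projection encodes, which define the nested Markov model (Richardson et al., 2023). For discrete variables, the DAG model and the nested model have the same dimension (Evans, 2018). Recent efficiency theory likewise concerns equality constraints (Nabi et al., 2026), while inequality constraints are mainly studied as testable implications (Sachs et al., 2026). When the nested model is *saturated*, meaning that it has no constraints, the problem is treated as fully nonparametric.

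The nuisance regressions then depend on whole Markov pillows, which can be large even when each confounded variable has few parents. For finite alphabets, the sample bound of Bhattacharyya et al. (2020) is exponential in the product of district size and in-degree. For the back-door functional with continuous covariates, the smoothness needed for root-$n$ estimation grows linearly with dimension (Robins et al., 2009). We ask how much of this difficulty belongs to the causal model, and how much is introduced by the nested relaxation.

We answer this question for a binary outcome and a binary treatment district with a Hölder kernel, under positivity and overlap. *First*, for every graph, we find the entropy exponent of the kernels that the DAG can produce. It is set by an effective dimension $d^*$, in which carrying one continuous variable across one bidirected edge costs half a derivative. *Second*, we give an estimator whose rate depends on $d^*$ and which needs no convergence rate for any mediator density or density ratio. On graphs of bounded degree, a fixed amount of smoothness gives root-$n$ estimation however large the district is. *Third*, under explicit graphical conditions, we prove lower bounds that match up to logarithms, both with and without the inequality constraints. Two DAGs with the same nested model, identifying functional and influence function can therefore have different minimax rates.

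Several tools come from earlier work. With a single hidden cause, the kernel is a mixture of products. Maurey's sampling argument then applies, and the resulting dimension reduction is familiar from matrix and tensor completion (Srebro and Shraibman, 2005; Ghadermarzy et al., 2019). That argument does not give our root-$n$ result, which uses the independence of different hidden causes. To exploit this independence, we combine multi-index Monte Carlo (Haji-Ali et al., 2016) with cut bounds for tensor networks (Cui et al., 2016). Khavari and Rabusseau (2021) bound the pseudo-dimension of a tensor network through its parameter count; we need the smaller rank of its Jacobian. The estimator adapts the minimax balancing weights of Hirshberg and Wager (2021). The lower bound uses moment matching (Lepski et al., 1999), which Zeng et al. (2024) applied to the back-door functional with discrete covariates.

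Section 2 defines the models and the effective dimension. Section 3 constructs the estimator, and Sections 4 and 5 give upper and lower bounds. Section 6 discusses limitations. Proofs are in the Appendix.

## 2 Causal models with hidden variables: from ADMGs back to DAGs

Let $\mathcal H$ be a DAG whose hidden variables have unrestricted state spaces. Let $\mathcal G$ be its latent projection, an acyclic directed mixed graph (ADMG). We observe $n$ independent copies of $O=(X_v)_v$. Fix a topological order with the outcome $Y$ last, and let $H_v$ collect the variables preceding $X_v$.

Two vertices joined by a bidirected edge are *siblings*. The *district* $D$ of the treatment $A$ is its connected component under bidirected edges. We assume that $A$ is primal fixable, that is, it has no child in $D$. Put

$$S_v=\mathrm{pa}_{\mathcal G}(v)\setminus D,\qquad S=\bigcup_{v\in D}S_v,\qquad d=|S|\ge1 .$$

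Throughout, $Y$ and the variables in $D$ take values in $\{-1,1\}$, with treatment levels $a_0=-1$ and $a_1=1$. Variables in $S$ take values in $[0,1]$. Any remaining variable is of either type.

### 2.1 The target and two statistical models

Let $o'$ denote $o$ with the treatment flipped, and let $q(o)=\prod_{v\in D}P(x_v\mid h_v)$ be the district kernel. In the weighted form of Bhattacharya et al. (2022), the identifying functional for $\mathbb E[Y(a_0)]$ is

$$\psi(P)=\mathbb E\Big[\mathbb I(A=a_0)\,Y\Big\{1+\frac{q(O')}{q(O)}\Big\}\Big]\in[-1,1].\tag{1}$$

Its two terms are those of Lemma 1 in Guo and Nabi (2024).

Fix $\beta>0$, $B\ge1$ and $0<\kappa\le2^{-|D|-1}$. The Hölder ball $C^\beta(B)$ consists of functions whose derivatives through order $\lceil\beta\rceil-1$ are bounded by $B$, with those of the highest order being $(\beta-\lceil\beta\rceil+1)$-Hölder with constant $B$. Let $\mathcal P$ be the set of laws that have a positive density $p$, with respect to Lebesgue and counting measure, and satisfy:

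- **(C1)** Almost everywhere, $q(o)=q(x_D\mid x_S)\ge\kappa$, where $q(x_D\mid\cdot)\in C^\beta(B)$ for each $x_D$.
- **(C2)** Almost everywhere, $p(o')/p(o)\le1/\kappa$.

Let $\mathcal P_{\mathcal H}\subseteq\mathcal P$ contain those laws that are observed margins of $\mathcal H$. When $\mathcal G$ is saturated, $\mathcal P$ is its nested Markov model under these regularity conditions.

Smoothness is imposed only on the observed kernel, and is the same in both models. The structural equations need only be measurable. Constants $c,C>0$ depend only on $(\mathcal G,\beta,B,\kappa)$ and may change from line to line.

### 2.2 The effective dimension

For $v\in D$, let $D_t(v)$ be the set of vertices within $t$ bidirected edges of $v$, and let $d_t(v)=|\bigcup_{z\in D_t(v)}S_z|$.

**Definition 1.** The *effective dimension* is

$$d^*=\max_{v\in D}\ \max\Big\{x\ge0:\ \sum_{t=0}^{\infty}\big(x-d_t(v)\big)_+\le2\beta\Big\}.\tag{2}$$

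Since $d_t(v)=d$ for large $t$, we have $0<d^*\le d$. Equivalently, give $v$ a budget of $\beta$, and let a variable in $S$ cost half the distance from $v$ to its nearest child in $D$. Then $d^*$ is the largest number of variables that any vertex can afford, with fractions allowed.

Let $\mathcal Q_{\mathcal H}$ collect the functions $q(x_D\mid\cdot)$ over all $x_D$ and all $P\in\mathcal P_{\mathcal H}$. Write $\mathcal N$ for the covering number.

**Theorem 1.** *For every graph as above and all sufficiently small $\epsilon$,*

$$c\,\epsilon^{-d^*/\beta}\ \le\ \sup_Q\log\mathcal N\big(\epsilon,\mathcal Q_{\mathcal H},L^2(Q)\big)\ \le\ C\,\epsilon^{-d^*/\beta}\log^C(1/\epsilon),$$

*where $Q$ ranges over probability measures on $[0,1]^d$.*

See Appendices A.1 and A.2 for a proof. For the full Hölder ball, the classical exponent is $d/\beta$.

**Example 1.** Consider the variables $A,M_1,L_1,\dots,M_d,L_d=Y$, in that order. Each continuous mediator $M_t$ has all earlier observed variables as parents. The observed parents of the binary variable $L_t$ are $M_t$ and, for $t>1$, $L_{t-1}$. We compare two confounding structures.

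- *Common cause.* One hidden variable points to $A,L_1,\dots,L_d$. Then $d^*=\min\{d,1+2\beta\}$.
- *Chain.* Independent hidden variables produce $A\leftrightarrow L_1\leftrightarrow\cdots\leftrightarrow L_d$. Here $d_t(v)\le2t+1$. Since $\sum_t(x-2t-1)_+\ge(x^2-1)/4$, we have $d^*\le\sqrt{8\beta+1}$.

Both graphs are saturated. Indeed, the reachable closure of $L_t$ is $\{L_1,\dots,L_t\}$, whose parents include every predecessor of $L_t$ except $A$. The reachable closure of $\{A,L_t\}$ is $\{A,L_1,\dots,L_t\}$, which is bidirected-connected. Every pair of vertices is thus densely connected, so the maximal arid projection, which has the same nested model, is complete (Shpitser et al., 2018). The two graphs have the same $\mathcal P$ and the same functional $\psi$.

## 3 Estimation strategy

For $v\in D$, put $\mu_v(H_v)=\mathbb E[X_v\mid H_v]$. Condition (C1) gives $|\mu_v|\le1-2\kappa$. The second term of (1) equals $Pm_\mu$, where

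$$m_\mu(O)=\mathbb I(A=a_0)\,Y\prod_{v\in D}\frac{1+X_v'\mu_v(H_v')}{1+X_v\mu_v(H_v)} .$$

The derivative of $m_\mu$ with respect to $\mu_v$ in direction $f$ is

$$\dot m_{\mu,v}f=m_\mu\Big\{\frac{X_v'f(H_v')}{1+X_v'\mu_v(H_v')}-\frac{X_vf(H_v)}{1+X_v\mu_v(H_v)}\Big\}.$$

For any collection $\nu$ of regressions bounded by $1-2\kappa$, (C2) gives $P|\dot m_{\nu,v}f|\le K_0P|f|$, where $K_0=\kappa^{-|D|-2}$. Hence there is a function $\alpha_{\nu,v}(H_v)$ such that, for all integrable $f$,

$$P\dot m_{\nu,v}f=P(\alpha_{\nu,v}f),\qquad|\alpha_{\nu,v}|\le K_0.\tag{3}$$

Along a submodel with score $s$, the derivative of $\mu_v$ is $\mathbb E[(X_v-\mu_v)s\mid H_v]$. The nonparametric influence function of (1) is therefore

$$\Phi=\mathbb I(A=a_0)Y+m_\mu-\psi+\sum_{v\in D}\alpha_{\mu,v}(H_v)\{X_v-\mu_v(H_v)\}.$$

For saturated $\mathcal G$, uniqueness shows that this is the efficient influence function in Lemma 2 of Guo and Nabi (2024).

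The functions $\alpha_{\mu,v}$ involve the mediator densities and need not be smooth, so we replace them by balancing weights. Let $\mathcal F_v$ be the uniform closure of $\{\mu_v:P\in\mathcal P_{\mathcal H}\}$, which is compact. Split the data into three equal folds, discarding at most two observations. Fold $j$ has empirical measure $P_j$ and empirical $L^2$ norm $\|\cdot\|_{P_j}$.

**(S1) Regression.** Let $\hat\mu_v$ minimize $P_1(X_v-f)^2$ over $f\in\mathcal F_v$.

**(S2) Linearization.** Put $\ell_v(f)=P_2\dot m_{\hat\mu,v}f$. Take nested partitions of the range of $H_v$ with $o(n)$ cells and mesh tending to zero. On a cell $E$, let $\tilde\alpha_v=\ell_v(\mathbb I_E)/P_2(E)$, truncated to $[-K_0,K_0]$. Set it to zero on empty cells.

**(S3) Balancing.** Let $\mathcal B_v=\{f\in\mathcal F_v-\hat\mu_v:\|f\|_{P_3}\le1/\log n\}$. Assign to the third fold the weight vector $\hat\gamma_v$ of least norm that minimizes

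$$\sup_{f\in\mathcal B_v}\big|\ell_v(f)-P_3(\gamma f)\big|+n^{-1/2}\|\gamma-\tilde\alpha_v\|_{P_3}.\tag{4}$$

**(S4) Correction.** Compute

$$\tilde\psi=P_2\{\mathbb I(A=a_0)Y+m_{\hat\mu}\}+\sum_{v\in D}P_3\{\hat\gamma_v(X_v-\hat\mu_v)\}.$$

The estimator $\hat\psi$ averages $\tilde\psi$ over the three cyclic rotations of the folds and truncates the result to $[-1,1]$.

## 4 Asymptotic properties

**Theorem 2.** *For every graph in Section 2, the following hold.*

1. *For all large $n$,*
$$\sup_{P\in\mathcal P_{\mathcal H}}\mathbb E_P|\hat\psi-\psi(P)|\le r_n:=\begin{cases}Cn^{-1/2},&d^*<2\beta,\\ Cn^{-\beta/d^*}\log^Cn,&d^*\ge2\beta.\end{cases}$$
2. *If $d^*<2\beta$, then $\hat\psi-\psi(P)=P_n\Phi+o_P(n^{-1/2})$ at every $P\in\mathcal P_{\mathcal H}$, where $P_n$ is the full empirical measure.*

*Both statements hold for $\mathcal P$, with $d$ in place of $d^*$, if the classes $\mathcal F_v$ are built from $\mathcal P$.*

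See Appendix A.3 for a proof. Unlike Theorems 4, 6 and 8 of Guo and Nabi (2024), this result assumes no product-rate condition.

At a maximizing vertex, the first two terms of (2) give $2d^*\le2\beta+d_0(v)+d_1(v)$. This has the following consequence.

**Corollary 3.** *Suppose each vertex of $D$ has at most $w$ parents in $S$ and at most $\Delta$ siblings. If $\beta>w(\Delta+2)/2$, then $\hat\psi$ is root-$n$ consistent and asymptotically linear on $\mathcal P_{\mathcal H}$, whatever the values of $d$ and $|D|$.*

The smoothness requirement is free of $d$, although the constant in the risk bound depends on the graph.

## 5 On minimax lower bounds

A matching lower bound needs a graph in which the distribution of $S$ can be irregular and variation in the kernel can reach the outcome.

**Condition (G).** Some $M\in S$ has every other member of $S$ as a parent, and one of the following holds.

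- **(a)** $Y\notin D$, and every member of $D\cup S$ is a parent of $Y$.
- **(b)** $Y\in D$ and $A\to M$. Every vertex of $D\setminus\{A,Y\}$ has a child in $D\setminus\{A\}$. Finally, $A$ has a sibling $z_0$ with $S_A\subseteq S_{z_0}$ that is a sibling of every other sibling of $A$.

Case (a) holds for every saturated graph in which $Y\notin D$ and no variable outside $D$ is confounded. This is because an unconfounded vertex in a saturated graph has all its predecessors as parents. Case (b) holds for both graphs of Example 1, with $M=M_d$ and $z_0=L_1$.

Write $R_n(\mathcal M)=\inf_T\sup_{P\in\mathcal M}\mathbb E_P|T-\psi(P)|$, where the infimum is over all estimators.

**Theorem 4.** *Under (G), for all large $n$,*

$$R_n(\mathcal P_{\mathcal H})\ge c\Big(n^{-1/2}+\frac{n^{-\beta/d^*}}{\log^2n}\Big),\qquad R_n(\mathcal P)\ge c\Big(n^{-1/2}+\frac{n^{-\beta/d}}{\log^2n}\Big).$$

See Appendix A.4 for a proof. Under (G), Theorems 2 and 4 determine both minimax rates up to logarithms.

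**Example 2.** Return to Example 1. In the nested model, and also in the common-cause DAG, root-$n$ estimation is possible for $\beta>d/2$ and impossible for $\beta<d/2$.

In the chain DAG, it is possible for every $d$ once $\beta>2$, by Corollary 3. Now let $d\ge4$ and $\beta<2$. At $v=L_2$ and $x=2\beta$, the sum in (2) is $(x-1)_++(x-3)_+<2\beta$. Thus $d^*>2\beta$, and root-$n$ estimation is impossible.

For $d=20$, the minimax rates are as follows, up to logarithms.

| Smoothness | Nested model | Common-cause DAG | Chain DAG |
|---|---|---|---|
| $\beta=1$ | $n^{-1/20}$ | $n^{-1/3}$ | $n^{-1/3}$ |
| $\beta=3/2$ | $n^{-3/40}$ | $n^{-3/8}$ | $n^{-3/7}$ |
| $\beta=3$ | $n^{-3/20}$ | $n^{-3/7}$ | $n^{-1/2}$ |

**Remark 1.** Some restriction on the state spaces in $D$ is necessary. Suppose that $L_1,\dots,L_{d-1}$ in the chain are continuous. Let $A$ equal the hidden variable that it shares with $L_1$, and set $L_t=e_t(A,M_1,\dots,M_t)+U_t$ modulo 1. Here $e_t$ is a Borel injection into $[0,1)$, and $U_t$ is uniform and shared with $L_{t+1}$. Each vertex can decode its predecessor, so $Y$ can have any law given $(A,M_1,\dots,M_d)$, while $L_1,\dots,L_{d-1}$ are independent noise. The construction for $\mathcal P$ in Appendix A.4 then applies, and the lower bound $n^{-\beta/d}/\log^2n$ returns. Gunsilius (2021) found a related loss of inequality constraints in instrumental variable models.

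## 6 Discussion

A saturated nested Markov model does not imply that a hidden-variable DAG carries no information for estimation. For binary districts, inequality constraints can replace the dimension $d$ by a much smaller $d^*$. There is no gain in the exponent when one member of the district has all of $S$ as parents, as in the usual front-door graph. The gain arises when the continuous parents are spread across the district.

Several questions remain open. We have not determined the logarithmic factors, or whether root-$n$ estimation is possible at $d^*=2\beta$. Without (G), Theorem 2 still holds but need not be sharp. Smoothness of the mediator densities could improve the rates further. Finally, our estimator optimizes over a generally nonconvex class that depends on $(\beta,B,\kappa)$, and practical use would require a tractable, adaptive version.

## Appendix A. Proofs

### A.1 The upper bound in Theorem 1

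We view a subset of $\mathbb R^N$ as a class of functions on $N$ points.

**Lemma 5.** *Let $\Pi:\mathbb C^m\to\mathbb C^N$ be a polynomial map with real coefficients, degree at most $p$, and maximal Jacobian rank $r\ge1$. Then $\Pi(\mathbb R^m)$ has pseudo-dimension at most $C_pr$.*

*Proof.* Choose an $r$-dimensional complex affine subspace $W$ on which the restricted Jacobian attains rank $r$. The Zariski closures of $\Pi(W)\subseteq\Pi(\mathbb C^m)$ are irreducible and both have dimension $r$, so they coincide. Since $\Pi(W)$ is constructible, its Zariski and Euclidean closures agree. Thus $\Pi(\mathbb R^m)$ lies in the closure of $\operatorname{Re}\Pi(W)$, which is the image of $\mathbb R^{2r}$ under real polynomials of degree at most $p$.

Suppose $\Pi(\mathbb R^m)$ shatters $s\ge2r$ coordinates. Move the thresholds slightly so that all inequalities are strict for the finitely many witnesses. Then $\operatorname{Re}\Pi(W)$ shatters the same coordinates. By Warren (1968), $s$ polynomials of degree at most $p$ in $2r$ variables have at most $(2eps/r)^{2r}$ strict sign patterns. Hence $2^s\le(2eps/r)^{2r}$, which gives $s\le C_pr$. ∎

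**Step 1: a network representation.** Write the structural equations of $\mathcal H$ with independent noises, and substitute out the hidden variables. The observed equations that a given noise enters form a clique of bidirected edges. Merging noises with the same clique gives independent *sources* $u_e$ for the district, indexed by a family $\mathcal E$ of cliques in $D$. The c-factor identity of Tian and Pearl (2002) gives, for fixed $x_D$ and almost every $x_S$,

$$q(x_D\mid x_S)=\mathbb E\prod_{v\in D}f_v\big(x_{S_v},(u_e)_{e\ni v}\big).\tag{5}$$

Here $f_v$ is the indicator that the equation for $v$ returns $x_v$.

Let $k$ be a large multiple of $\lceil\beta\rceil$, and let $\Gamma=\{(i-\tfrac12)/k:1\le i\le k\}^d$. Call a function on $\Gamma$ a *network array* if it has the form of the right side of (5) with $|f_v|\le1$. Almost every small translate of $\Gamma$ avoids the exceptional null set in (5). By continuity, the restriction to $\Gamma$ of any member of $\mathcal Q_{\mathcal H}$ is a limit of network arrays.

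Partition $[0,1]^d$ into cubes of side $\lceil\beta\rceil/k$. On each cube, tensor Lagrange interpolation at the grid points has bounded operator norm and error $O(k^{-\beta})$ on $C^\beta(B)$. Therefore, for $g,\tilde g\in\mathcal Q_{\mathcal H}$,

$$\|g-\tilde g\|_{L^2(Q)}\le Ck^{-\beta}+C\|g-\tilde g\|_{L^2(\bar Q)},\tag{6}$$

where $\bar Q$ spreads the $Q$-mass of each cube evenly over its grid points. It remains to cover the network arrays in $L^2(\bar Q)$.

**Step 2: sampling the sources.** Fix a network array $T$, and draw independent copies $u_e^1,u_e^2,\dots$ of every source. Let $\pi_{e,l}$ be the empirical measure of the first $2^l$ copies, with $\pi_{e,-1}=0$. For $\mathbf l=(l_e)\in\mathbb N_0^{\mathcal E}$, put $|\mathbf l|=\sum_el_e$ and

$$T_{\mathbf l}(x)=\int\prod_vf_v\ d\bigotimes_e(\pi_{e,l_e}-\pi_{e,l_e-1}).$$

For $l\ge1$,

$$\pi_{e,l}-\pi_{e,l-1}=2^{-l}\sum_{j\le2^{l-1}}\big(\delta_{u_e^{j+2^{l-1}}}-\delta_{u_e^j}\big).$$

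Thus $2^{|\mathbf l|}T_{\mathbf l}(x)$ is a sum of at most $2^{|\mathbf l|}$ terms, each bounded by $2^{|\mathcal E|}$. These terms are orthogonal. Two distinct terms use different pairs of copies of some source, and exchanging the members of one such pair negates one term and fixes the other. Hence $\mathbb ET_{\mathbf l}(x)^2\le C2^{-|\mathbf l|}$.

The sum of $T_{\mathbf l}(x)$ over $\{0,\dots,l\}^{\mathcal E}$ telescopes to an average with mean $T(x)$ and variance at most $|\mathcal E|2^{-l}$. So $\sum_{\mathbf l}T_{\mathbf l}(x)$ converges absolutely in $L^2$ to $T(x)$. Take $\Lambda=\lfloor2\beta\log_2k\rfloor$. Summing the tail and integrating over $\bar Q$, we find a realization of the copies for which

$$\Big\|T-\sum_{|\mathbf l|\le\Lambda}T_{\mathbf l}\Big\|_{L^2(\bar Q)}\le Ck^{-\beta}\log^Ck.\tag{7}$$

**Step 3: the dimension of the approximants.** Absorb the weights of each signed measure into one vertex of its clique. Then $T_{\mathbf l}$ is a value, at real parameters, of the polynomial map

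$$\Pi_{\mathbf l}(\theta)(x)=\sum_{(j_e):\,j_e\le2^{l_e}}\ \prod_{v\in D}\theta_v\big(x_{S_v},(j_e)_{e\ni v}\big),\qquad x\in\Gamma.$$

Fix $v$. Let $\partial_t$ be the set of sources that meet both $D_t(v)$ and its complement, and put $\rho_t=\sum_{e\in\partial_t}l_e/\log_2k$. Distances from $v$ differ by at most one within a clique, so the sets $\partial_t$ are disjoint. Consequently $\sum_t\rho_t\le2\beta$ when $|\mathbf l|\le\Lambda$.

Summing first over the sources that do not cross the cut gives

$$\Pi_{\mathbf l}(\theta)(x)=\sum_{j_{\partial_t}}\Theta(x,j_{\partial_t})\,\Theta'(x,j_{\partial_t}).$$

Here $\Theta$ collects the factors in $D_t(v)$ and depends on only $d_t(v)$ coordinates of $x$, while $\Theta'$ does not involve $\theta_v$. The array $\Theta$ has $k^{d_t(v)+\rho_t}$ entries. At every complex $\theta$, the Jacobian with respect to $\theta_v$ therefore has rank at most $k^y$, where $y=\min_t\{d_t(v)+\rho_t\}$. Since

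$$\sum_t(y-d_t(v))_+\le\sum_t\rho_t\le2\beta,$$

we have $y\le d^*$.

Now let $\Pi=\sum_{|\mathbf l|\le\Lambda}\Pi_{\mathbf l}$, with separate parameters for each summand. This map does not depend on $T$. It has degree $|D|$ and Jacobian rank at most $Ck^{d^*}\log^Ck$. Lemma 5 gives a bound of the same order on the pseudo-dimension of its real image.

Truncation to $[-1,1]$ increases neither the pseudo-dimension nor the error in (7). A class bounded by 1 with pseudo-dimension at most $V$ has $L^2$ entropy at most $CV\log(e/\eta)$ at scale $\eta$, under every probability measure (Haussler, 1995). Take $\eta=k^{-\beta}$ and apply (6) and (7) to obtain

$$\log\mathcal N\big(Ck^{-\beta}\log^Ck,\mathcal Q_{\mathcal H},L^2(Q)\big)\le Ck^{d^*}\log^Ck.$$

Choosing $k$ of order $\epsilon^{-1/\beta}\log^C(1/\epsilon)$ completes the proof. ∎

### A.2 Realizing rough kernels, and the lower bound in Theorem 1

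Fix a nonzero smooth function $\phi:\mathbb R\to[0,1]$ with compact support in $(0,1/2)$. Given positive integers $(k_j)_{j\in S}$, divide $[0,1]^d$ into $N=\prod_jk_j$ equal blocks, indexed by $i=(i_j)$ with $0\le i_j<k_j$. For signs $\sigma_i$ and an amplitude $\delta$, define on block $i$

$$\bar\phi(x)=\prod_j\phi(k_jx_j-i_j),\qquad s_\sigma(x)=\delta\sigma_i\bar\phi(x).$$

Suppose $k\ge1$, all $k_j\le2k$, and $\delta=ck^{-\beta}$ with $c$ small. Derivatives of $s_\sigma$ of order $l$ are $O(\delta k^l)$, so $s_\sigma\in C^\beta(1/4)$.

**Lemma 6.** *Let $D^\circ=D$, or, under (G)(b), let $D^\circ=D\setminus\{A\}$. For each real $k\ge1$, there are integers $k_j\le2k$ with $k^{d^*}\le N\le2^dk^{d^*}$ such that the following holds for $\delta=ck^{-\beta}$ and every $\sigma$. There are signs $(\xi_v)_{v\in D^\circ}$ with joint law*

$$2^{-|D^\circ|}\Big\{1+s_\sigma(x_S)\prod_{v\in D^\circ}\xi_v\Big\},$$

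*where $\xi_v$ is a function of $x_{S_v}$, private noise, and independent sources on the bidirected edges at $v$ within $D^\circ$.*

Any structural model on $\mathcal G$ with such sources gives a margin of $\mathcal H$. To see this, generate each source at a hidden common ancestor that witnesses its edge, and let hidden vertices pass on their inputs.

*Proof.* Let $v^*$ attain the maximum in (2). Under (G)(b), the vertex $z_0$ is at least as close as $A$ to every vertex other than $A$, and $S_A\subseteq S_{z_0}$. We may therefore take $v^*\ne A$ in that case. Deleting $A$ then preserves connectedness and every $d_t(v^*)$.

Assign each $j\in S$ to a child in $D^\circ$ nearest to $v^*$, at distance $t_j$. Number $S$ as $1,\dots,d$ so that $t_j$ is nondecreasing. Set $b_j=\min\{1,(d^*-j+1)_+\}$ and $k_j=\lceil k^{b_j}\rceil$. Then

$$\sum_jb_j=d^*,\qquad\sum_jt_jb_j=\sum_t\big(d^*-d_t(v^*)\big)_+\le2\beta.\tag{8}$$

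We use a standard dual form of Khintchine's inequality (see Blei, 2001). Let $u_1,\dots,u_m$ be independent uniform sign vectors indexed by finite sets $J_1,\dots,J_m$. For any sign array $a$ on $\prod_lJ_l$, there is a function $f$ with $|f|\le1$ such that

$$\mathbb E\Big[f(u_1,\dots,u_m)\prod_lu_l(i_l)\Big]=a(i_1,\dots,i_m)\prod_l(3|J_l|)^{-1/2}.\tag{9}$$

To prove this, let $Z=\sum_ic_i\prod_lu_l(i_l)$. The inequalities of Khintchine and Minkowski give $\mathbb EZ^4\le3^m\|c\|_2^4$, so Hölder's inequality gives $\mathbb E|Z|\ge3^{-m/2}\|c\|_2$. The functional $Z\mapsto\langle a,c\rangle\prod_l(3|J_l|)^{-1/2}$ thus has norm at most one on a subspace of $L^1$. The Hahn–Banach theorem supplies $f$.

Take a shortest-path spanning tree of $D^\circ$ rooted at $v^*$. Let $J_z$ be the set of block indices for the coordinates assigned to the subtree at $z$, a singleton if there are none. On the edge from $z\ne v^*$ toward the root, place a uniform sign vector $u_z$ indexed by $J_z$. At the root, set $u_{v^*}=\sigma$.

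Suppose $z$ has children $z_1,\dots,z_m$ in the tree. For each value of $u_z$ and of the block index $i_0$ of its own coordinates, choose $f_z$ by (9), with vectors $u_{z_1},\dots,u_{z_m}$ and array $a=u_z(i_0,\cdot)$. At a leaf, this means $f_z=u_z(i_0)$. Integrating the sources from the leaves upward gives, on block $i$,

$$\mathbb E\prod_zf_z=\sigma_i\prod_{z\ne v^*}(3|J_z|)^{-1/2}=\sigma_i\,3^{-(|D^\circ|-1)/2}\prod_jk_j^{-t_j/2}.$$

The last equality holds because coordinate $j$ occurs in exactly $t_j$ of these sets $J_z$. By (8), the coefficient of $\sigma_i$ is at least a constant multiple of $k^{-\beta}$.

Multiply each $f_z$ by the bump factors of its own coordinates, and scale down the root factor, so that $\mathbb E\prod_zf_z=s_\sigma$. Add an independent fair sign to each tree edge, and multiply the factors at both endpoints by it. Given the sources, draw the $\xi_z$ independently, with the resulting factors as their means.

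The extra signs cancel in the full product, which has mean $s_\sigma$. Every nonempty proper subset of $D^\circ$ contains exactly one endpoint of some tree edge, so the product over that subset has mean zero. These moments determine the stated law. ∎

To finish the proof of Theorem 1, take $X_D=\xi$, and let all other observed variables be independent and uniform. These laws lie in $\mathcal P_{\mathcal H}$. The Varshamov–Gilbert lemma gives at least $2^{N/8}$ sign arrays at pairwise Hamming distance at least $N/8$. Their kernels are $ck^{-\beta}$-separated in Lebesgue $L^2$, and $N\ge k^{d^*}$. Take $k$ to be a small multiple of $\epsilon^{-1/\beta}$. ∎

### A.3 Proof of Theorem 2

Write $\|\cdot\|$ for the $L^2(P)$ norm. We have $\mu_v=\sum x_vq/\sum q$, where both sums run over $x_v$ and the later coordinates in $D$. By continuity, this ratio does not depend on the later coordinates in $S$, which may be set to zero.

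Since $q\ge\kappa$, the class $\mathcal F_v$ inherits the upper entropy bound of Theorem 1. So does every class below, because each is obtained by Lipschitz operations, multiplication by fixed bounded functions, and composition with $o\mapsto o'$. For $\mathcal P$, use the classical Hölder entropy bound and replace $d^*$ by $d$ throughout.

We use two facts about uniformly bounded classes with this entropy. Both hold uniformly over such classes.

- **(E1)** Dudley's truncated entropy integral gives $\mathbb E\sup_f|(P_j-P)f|\le r_n$.
- **(E2)** If $d^*<2\beta$, the supremum restricted to $\|f\|\le\eta=C/\log n$ has expectation $o(n^{-1/2})$.

Fact (E2) follows from the bound $Cn^{-1/2}J(\eta)\{1+J(\eta)/(\eta^2\sqrt n)\}$ of van der Vaart and Wellner (2011, Theorem 2.1), where $J$ is the uniform entropy integral.

**Regression error.** Put $\zeta_v=\mu_v-\hat\mu_v$. The definition of $\hat\mu_v$ gives

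$$\|\zeta_v\|^2\le\big|(P_1-P)\{(X_v-\hat\mu_v)^2-(X_v-\mu_v)^2\}\big|,\tag{10}$$

so $\mathbb E\|\zeta_v\|^2\le r_n$. Let $\Omega$ be the event that, for all $v$, both $\|\zeta_v\|^2$ and $\sup_{f\in\mathcal F_v-\mathcal F_v}|(P_3-P)f^2|$ are at most $1/(2\log^2n)$. By (E1) and the bounded differences inequality for the two suprema, $P(\Omega^c)\le C\exp(-cn/\log^4n)$. On $\Omega$, we have $\zeta_v\in\mathcal B_v$, and every $f\in\mathcal B_v$ satisfies $\|f\|\le2/\log n$.

**Balancing error.** Let $T_v$ be the minimum value of (4). Inserting $\gamma=\alpha_{\hat\mu,v}(H_v)$ and using (3),

$$T_v\le\sup_{f\in\mathcal B_v}\big|(P_2-P)\dot m_{\hat\mu,v}f-(P_3-P)(\alpha_{\hat\mu,v}f)\big|+n^{-1/2}\|\alpha_{\hat\mu,v}-\tilde\alpha_v\|_{P_3}.\tag{11}$$

Enlarge $\mathcal B_v$ to $\mathcal F_v-\hat\mu_v$, and apply (E1) conditionally on the first fold. This gives $\mathbb ET_v\le Cr_n$.

**Expansion.** Direct substitution gives

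$$\tilde\psi-\psi=(P_2-P)\{\mathbb I(A=a_0)Y+m_\mu\}+\sum_vP_3\{\tilde\alpha_v(X_v-\mu_v)\}+W_1+W_2+W_3,\tag{12}$$

where

$$\begin{aligned}W_1&=P_2\Big\{m_{\hat\mu}+\sum_v\dot m_{\hat\mu,v}\zeta_v-m_\mu\Big\},\\ W_2&=\sum_v\{P_3(\hat\gamma_v\zeta_v)-\ell_v(\zeta_v)\},\\ W_3&=\sum_vP_3\{(\hat\gamma_v-\tilde\alpha_v)(X_v-\mu_v)\}.\end{aligned}$$

Taylor's theorem and (C2) give $\mathbb E|W_1|\le C\sum_v\mathbb E\|\zeta_v\|^2$. On $\Omega$, we have $|W_2|\le\sum_vT_v$.

The weights $\hat\gamma_v$ depend on the third fold only through its values of $H_v$. Given these values and the other folds, the residuals $X_v-\mu_v(H_v)$ are independent and centered, with variance at most one. Conditioning separately for each $v$ gives $\mathbb E|W_3|\le C\sum_v\mathbb ET_v$.

The first two terms of (12) have expected absolute value $O(n^{-1/2})$. Truncation bounds the loss when $\Omega$ fails in any rotation. This proves part 1.

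**Asymptotic linearity.** Suppose $d^*<2\beta$. Applying (E2) to (10) on $\Omega$ gives $\mathbb E\|\zeta_v\|^2=o(n^{-1/2})$. By (3),

$$P|\alpha_{\hat\mu,v}-\alpha_{\mu,v}|=\sup_{|f|\le1}P(\dot m_{\hat\mu,v}f-\dot m_{\mu,v}f)\le C\sum_z\|\zeta_z\|.$$

Let $\bar\alpha_v$ be the cellwise $P$-average of $\alpha_{\mu,v}$, and let $N_n=o(n)$ be the number of cells. On a cell $E$,

$$P(E)|\tilde\alpha_v-\bar\alpha_v|\le|\ell_v(\mathbb I_E)-P(\alpha_{\mu,v}\mathbb I_E)|+3K_0|P_2(E)-P(E)|.$$

Sum over cells and use $P(\dot m_{\hat\mu,v}\mathbb I_E)^2\le CP(E)$. This gives $\mathbb E\,P|\tilde\alpha_v-\bar\alpha_v|\le C\sqrt{N_n/n}+o(1)$. Also, $\bar\alpha_v\to\alpha_{\mu,v}$ by martingale convergence. All these functions are bounded, so $\tilde\alpha_v$ and $\alpha_{\hat\mu,v}$ both converge to $\alpha_{\mu,v}$ in mean square.

Now (11) and (E2) give $\mathbb ET_v=o(n^{-1/2})$. All three remainders are therefore $o_P(n^{-1/2})$, and replacing $\tilde\alpha_v$ by $\alpha_{\mu,v}$ in (12) costs $o_P(n^{-1/2})$. Averaging the rotations yields $P_n\Phi$. Positivity implies $|\psi(P)|<1$, so truncation is inactive with probability tending to one. ∎

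### A.4 Proof of Theorem 4

For the term $n^{-1/2}$, let all observed variables be independent and uniform, except that $\mathbb EY=\pm cn^{-1/2}$. Then $\psi=\mathbb EY$, and Le Cam's two-point bound applies in both models.

For the other term, apply Lemma 6 with $k=n^{1/d^*}$. Thus $n\le N\le2^dn$ and $\delta=cn^{-\beta/d^*}$. Put $K=\lceil\log n\rceil$ and $\tau=K^{-2}$.

**Two priors.** By Chebyshev's extremal theorem, the distance in $C[\tau,1]$ from the constant 1 to $\operatorname{span}\{\lambda,\dots,\lambda^K\}$ is

$$\Big\{\mathsf T_K\Big(\frac{1+\tau}{1-\tau}\Big)\Big\}^{-1}\ge\Big(\frac{K-1}{K+1}\Big)^K\ge\frac19,$$

where $\mathsf T_K$ is the Chebyshev polynomial. Duality gives a signed measure of total variation one that annihilates this span and has total mass at least $1/9$. Its absolute value and its sign define a random pair $(\lambda,\sigma)\in[\tau,1]\times\{-1,1\}$ with

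$$\mathbb E(\sigma\lambda^j)=0\quad(1\le j\le K),\qquad\mathbb E\sigma\ge1/9.\tag{13}$$

Under the two priors, the block parameters $(\lambda_i,\sigma_i)$ are independent copies of $(\lambda,\sigma)$ and of $(\lambda,-\sigma)$, respectively.

**The laws.** Split each block in half along the coordinate $M$. The support of $\bar\phi$ lies in the lower half. Define

$$g=\begin{cases}\lambda_i&\text{on the lower half,}\\2-\lambda_i&\text{on the upper half,}\end{cases}\qquad g_\tau=\begin{cases}\lambda_i+\tau&\text{on the lower half,}\\2-\lambda_i-\tau&\text{on the upper half.}\end{cases}$$

Both are conditional densities for $M$ given the rest of $S$. Let all observed variables outside $D\cup\{M,Y\}$ be independent and uniform. Write $s=s_\sigma$.

*Case (a).* Draw $M$ from $g$, and take $X_D=\xi$ from Lemma 6. Put $\chi=\prod_{v\in D\setminus\{A\}}x_v$. Give $Y$ the conditional mean

$$\frac{\mathbb I(a=a_0)\,\tau\chi\bar\phi}{4g(1-s\chi)},$$

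which has absolute value at most $1/3$. The density of $(X_S,X_D,Y)$ is

$$2^{-|D|-1}\big\{g(1+sa\chi)+\mathbb I(a=a_0)\,\tau y\chi\bar\phi/4\big\}.\tag{14}$$

Here $1+q(o')/q(o)=2/(1-s\chi)$ when $a=a_0$. Moreover, $\chi/(1-s\chi)=(\chi+s)/(1-s^2)$, and $s^2$ does not depend on the block parameters. Hence (1) gives

$$\psi=\psi_0+\frac\tau4\int\frac{\bar\phi\,s}{1-s^2}=\psi_0+\frac{c_\delta\,\tau\delta}{N}\sum_i\sigma_i,$$

where $\psi_0$ and $c_\delta\in[c,C]$ are free of the block parameters.

*Case (b).* Let $A$ be a fair sign, equal to the source on $A\leftrightarrow z_0$. Draw $M$ from $g$ if $A=a_1$, and from $g_\tau$ if $A=a_0$. Generate $\xi$ on $D\setminus\{A\}$ by Lemma 6, but replace $\xi_{z_0}$ by a fresh fair sign when $A=a_0$.

For each $v\in D\setminus\{A,Y\}$, select a child $c(v)\in D\setminus\{A\}$. By acyclicity, these edges form a tree directed toward $Y$. For $v\in D\setminus\{A\}$, set $X_v=\xi_v\prod_{z:c(z)=v}X_z$. This is a bijection of sign vectors, and $Y=\prod_v\xi_v$. The density of $(X_S,X_D)$ is

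$$2^{-|D|}\big\{\mathbb I(a=a_1)\,g(1+sy)+\mathbb I(a=a_0)\,g_\tau\big\}.\tag{15}$$

By (1),

$$\psi=\frac12\int g_\tau s=\frac{\delta(\int\phi)^d}{2N}\sum_i\sigma_i(\lambda_i+\tau).$$

In both cases, the law is a margin of $\mathcal H$ with positive density. Its kernel lies in $C^\beta(B)$ and is at least $\tfrac34\,2^{-|D|}$, and $p(o')/p(o)\le4$. The law therefore belongs to $\mathcal P_{\mathcal H}$.

**Separation.** By (13), the two prior means of $\psi$ differ by at least $c\tau\delta$. Each prior standard deviation is $O(\delta/\sqrt N)=o(\tau\delta)$.

**Indistinguishability.** Every block has probability $1/N$, whatever the parameters. Within block $i$, the densities (14) and (15) are affine in $(\lambda_i,\sigma_i\lambda_i)$. The likelihood of at most $K$ observations in that block thus has the form

$$p_0(\lambda_i)+\sigma_i\lambda_i\,p_1(\lambda_i),$$

where $p_0$ and $p_1$ are polynomials and $\deg p_1\le K-1$. By (13), its expectation is the same under both priors.

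Conditionally on the block labels, the two mixture laws of the sample therefore coincide unless some block receives more than $K$ observations. Their total variation distance is at most

$$N\binom n{K+1}N^{-K-1}\le\frac{2^dn}{(K+1)!}\longrightarrow0.$$

An estimator with risk below a small multiple of $\tau\delta$ would distinguish the two mixtures by thresholding at the midpoint of the prior means. Hence

$$R_n(\mathcal P_{\mathcal H})\ge c\tau\delta\ge c\,n^{-\beta/d^*}/\log^2n.$$

**The model $\mathcal P$.** Use (14) and (15) with $k_j=\lceil n^{1/d}\rceil$ for all $j$, and with $\delta=cn^{-\beta/d}$. These densities arise by making every member of $D$ except the last a fair sign, and letting the last depend on its whole past, which contains $S$. They satisfy (C1) and (C2) as before, and membership in $\mathcal P$ does not require Lemma 6. The same argument gives $R_n(\mathcal P)\ge c\,n^{-\beta/d}/\log^2n$. ∎
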